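# Least Departure from Normality Generically Gives One Jordan Block per Pole in Systems with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For repeated poles, the refined Schur method of [9] pursues two goals: large geometric multiplicities and a small departure from normality. We ask whether one feedback can be optimal for both. Fix the poles, and let the system have $n$ states and $m$ inputs. If $n\ge m(m+11)/2$, then for a generic system every local minimizer of the departure from normality has exactly one Jordan block for each pole. For $m\ge 60$ the same holds as soon as $n\ge m(m+1)/2-1$, and this threshold cannot be lowered. For these generic systems, splitting an $a$-fold pole into distinct poles within distance $\varepsilon$ gives them condition numbers at least of order $\varepsilon^{1-a}$ under every globally optimal feedback.

## I. Introduction

A state feedback $u=Fx$ turns the system $\dot x=Ax+Bu$, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, into $\dot x=A_cx$, where $A_c=A+BF$. Let $\mathfrak L=\{\lambda_1,\dots,\lambda_n\}$ be a self-conjugate list of poles, with repetitions allowed. The **pole assignment problem** asks for a real $F$ such that $A_c$ has spectrum $\mathfrak L$. *We assume that $(A,B)$ is controllable and that $B$ has full column rank*, so a solution exists. The **robust pole assignment problem** asks for a solution whose poles are insensitive to perturbations.

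The methods of [12], [16] measure robustness through the eigenvector matrix. The Schur-type methods of [6], [8] use the departure from normality
$$\Delta_F(A_c)=\Big(\|A_c\|_F^2-\sum_j|\lambda_j|^2\Big)^{1/2}.$$
For repeated poles the Jordan structure also matters, since a perturbation of size $\varepsilon$ can move the eigenvalue of an $a\times a$ Jordan block by order $\varepsilon^{1/a}$. Guo, Qian, Cai and Xu [9] therefore first make the geometric multiplicities large and then reduce $\Delta_F$. Other work prescribes the Jordan structure. Under that restriction, Schmid et al. [15] minimize a weighted sum of $\Delta_F^2$ and $\|F\|_F^2$, Katewa and Pasqualetti [11] give stationarity conditions for the gain, and Baragaña et al. [2] parametrize the feedbacks.

In this paper we leave the Jordan structure free and ask which structure the minimizer of $\Delta_F$ has. A normal matrix is diagonalizable, so one might expect the two goals of [9] to support each other. We prove the following.

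- Fix $\mathfrak L$. If $n\ge m(m+11)/2$, or if $m\ge60$ and $n\ge m(m+1)/2-1$, then for generic $(A,B)$ every local minimizer is *nonderogatory*: each pole has geometric multiplicity one (Theorem 1).
- If $m+2\le n\le m(m+1)/2-2$, this fails on an open set of systems whenever the poles are real and simple apart from one double pole (Theorem 2).
- Where Theorem 1 applies, global minimizers for close simple poles are ill conditioned (Theorem 3).
- If $\|F\|_F^2$ enters the objective with positive weight, local minimizers are generically nonderogatory for all $n$ and $m$ (Theorem 4).

The closest results we know concern other problems. Burke, Lewis and Overton [5] show that active eigenvalues are nonderogatory at nondegenerate minimizers of the spectral abscissa. The defectiveness of a nearest matrix with a multiple eigenvalue is studied in [1], [13]. As in [13], we test optimality along lines contained in the constraint set. The additional difficulty here is that $\Delta_F$ depends on $A$ only through the constraint, so the objective cannot be perturbed freely. This is the source of the threshold.

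Section II collects preliminaries, and Section III proves the results. Section IV gives an example, and Section V concludes.

## II. Preliminaries and Notations

A *minimizer*, local or global, is always taken over all real $F$ assigning $\mathfrak L$, and we apply the word to $A_c$ as well as to $F$. Minimizing $\Delta_F(A_c)$ is the same as minimizing $\|A_c\|_F$. Global minimizers exist because the feasible set is closed.

For $J\in\mathbb R^{n\times n}$, $\lambda\in\mathbb C$ and $s\ge1$, put
$$\eta_s(J,\lambda)=\dim\big((J-\lambda I)^{s-1}\mathbb C^n/(J-\lambda I)^s\mathbb C^n\big).$$
We need three known facts.

**Lemma 2.1** (Frobenius [7, Ch. VIII]). *The solutions of $JW=W\Gamma$ form a space of dimension $\sum_{\lambda,s}\eta_s(J,\lambda)\eta_s(\Gamma,\lambda)$.*

Let $c$ be the dimension of the space of matrices commuting with $J$. Let $d$ be the dimension of the algebra $\mathbb R[J]$ of polynomials in $J$. Then $n=\sum\eta_s$, $c=\sum\eta_s^2$, and $d$ is the number of nonzero $\eta_s$. Hence $c\ge n+g(g-1)$ for every geometric multiplicity $g$, and a derogatory $J$ satisfies
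$$c\ge n+2,\qquad c\ge d+3. \tag{1}$$

**Lemma 2.2** (Kronecker form of $sB-\Phi B$ [7, Ch. XII]). *For $\Phi\in\mathbb R^{n\times n}$, the range of $B$ has a basis consisting of a basis of a $\Phi$-invariant subspace followed by chains*
$$u_i,\ \Phi u_i,\ \dots,\ \Phi^{l_i-1}u_i,\qquad i=1,\dots,p,\qquad l_1\ge\dots\ge l_p\ge1.$$
*This basis stays independent when $\Phi^{l_1}u_1,\dots,\Phi^{l_p}u_p$ are adjoined.*

**Lemma 2.3** (Brickman and Fillmore [4]). *If a real matrix $Z$ commutes with $J$ and preserves every real $J$-invariant subspace, then $Z\in\mathbb R[J]$.*

We write $\mathcal R(\cdot)$ for the range, $\mathcal N(\cdot)$ for the null space and $\operatorname{sym}(\cdot)$ for the symmetric part. Comparing ranges shows that, for $Y$ of full column rank,
$$VY^\top\text{ skew-symmetric}\ \Longrightarrow\ V=Y\Omega\ \text{ with }\ \Omega^\top=-\Omega. \tag{2}$$

A property is *generic* if it holds outside a proper algebraic subset. All sets whose dimensions we count are semialgebraic, and we use the standard rules for dimensions of images, fibres and finite unions [3]. In particular, a set of less than full dimension lies in a proper algebraic subset.

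Put $k=\lfloor n/m\rfloor$. Call $(A,B)$ *regular* if it is controllable and $[B,AB,\dots,A^{k-1}B]$ has full column rank. Regularity is generic and is preserved by feedback and similarity. Controllability bounds every geometric multiplicity by $m$.

## III. Jordan Structure of the Optimal Closed Loop

### A. The first-order condition

The pole constraints are singular at a derogatory matrix, so the usual multiplier rule does not apply there. Its conclusion nevertheless holds.

**Lemma 3.1.** *If $F$ is a local minimizer of a smooth function $\phi$, then $\nabla\phi(F)^\top=q(A_c)B$ for a real polynomial $q$. In particular, a local minimizer of $\Delta_F$ satisfies*
$$A_c^\top B=q(A_c)B. \tag{3}$$

*Proof.* The map $\Psi(Y,H)=e^Y(A_c+BH)e^{-Y}$ has derivative
$$L(Y,H)=YA_c-A_cY+BH$$
at the origin. If $\operatorname{tr}(ZL(Y,H))$ vanishes identically, then $Z$ commutes with $A_c$ and $ZB=0$. Controllability gives $Z=0$, so $\Psi$ is a submersion at the origin.

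Suppose that $A_c+tN$ has spectrum $\mathfrak L$ for all real $t$, and that $L(Y,H)=N$. This line lifts to a smooth curve $(Y(t),H(t))$ through the origin with velocity $(Y,H)$. The feedback $F+H(t)$ assigns $\mathfrak L$ for small $t$ of either sign. Therefore $\operatorname{tr}(\nabla\phi^\top H)=0$.

Taking $N=0$ shows that this functional vanishes on the kernel of $L$. Hence it equals $\operatorname{tr}(ZL(Y,H))$ for some $Z$, which means
$$ZA_c=A_cZ,\qquad ZB=\nabla\phi^\top.$$
Now let $\mathcal V$ be $A_c$-invariant, and take $N=uv^\top$ with $u\in\mathcal V$ and $v\perp\mathcal V$. Adding $tN$ preserves the diagonal blocks of the corresponding block triangular form, and so preserves the spectrum. Thus $v^\top Zu=0$, and $Z$ preserves $\mathcal V$. Lemma 2.3 applies. For (3), take $\phi=\frac12\|A+BF\|_F^2$. ∎

Stationarity within a prescribed Jordan structure only makes $Z$ commute with $A_c$. Lemma 3.1 imposes $c-d$ further conditions. We must decide when a generic system can meet them.

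### B. Reduction to a dimension count

There are finitely many similarity classes with spectrum $\mathfrak L$. Fix a real derogatory $J$ in one of them, and assume $k\ge2$.

For a closed-loop matrix $XJX^{-1}$ and an input matrix $XB$, equation (3) reads
$$J^\top GB=G\Phi B, \tag{4}$$
where $G=X^\top X$ and $\Phi=q(J)$. Call $(\Phi,B)\in\mathbb R[J]\times\mathbb R^{n\times m}$ *admissible* if $(J,B)$ is regular and (4) has a positive definite solution $G$.

Equation (4) consists of $nm$ linear equations in the symmetric matrix $G$. The linear dependencies among them form the space
$$\mathcal K=\{W\in\mathbb R^{n\times m}:\ E(W):=JWB^\top-W(\Phi B)^\top\text{ is skew-symmetric}\}.$$
Call a set $\mathcal Z$ of admissible pairs *thin* if
$$\dim\mathcal Z+\max_{\mathcal Z}\dim\mathcal K<nm+c. \tag{5}$$
Since $d<c$, the pairs with $\mathcal K=0$ form a thin set.

**Lemma 3.2.** *If finitely many thin sets cover the admissible pairs, then a generic system has no local minimizer of $\Delta_F$ similar to $J$.*

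*Proof.* Given $(\Phi,B)$, the solutions $G$ of (4) have dimension $\binom{n+1}2-nm+\dim\mathcal K$. Given $G$, the matrices $X$ with $X^\top X=G$ have dimension $\binom n2$. By (5), the resulting triples $(X,\Phi,B)$ have dimension less than $n^2+c$.

The fibres of $(X,\Phi,B)\mapsto(XJX^{-1},XB)$ have dimension at least $c$, because they contain $(XZ,\Phi,Z^{-1}B)$ for every nonsingular $Z$ commuting with $J$. So the image has dimension less than $n^2$. By Lemma 3.1, each regular system with a local minimizer similar to $J$ arises from a point of this image by a feedback. These systems have dimension less than $n^2+nm$. ∎

Let $\mathcal P=\operatorname{span}\{1,x,y,xy\}$, and let $b_1,\dots,b_m$ be the columns of $B$. A *relation* is a tuple $(f_1,\dots,f_m)\in\mathcal P^m$ such that
$$\sum_j f_j(J,\Phi)b_j=0.$$
Let $\rho$ be the dimension of the space of relations. Call $j$ a *pivot* if it is the last nonzero position of some relation. Then $\rho$ is at most four times the number of pivots.

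The next two lemmas bound the two terms of (5).

**Lemma 3.3.** *Every admissible pair satisfies*
$$\dim\mathcal K\le c-n+\frac{k}{k-1}\binom{m+1}2, \tag{6}$$
$$\dim\mathcal K\le c-n+2m\rho. \tag{7}$$
*Moreover, $\mathcal K=0$ if $\rho=0$.*

*Proof.* A change of basis in $\mathcal R(B)$ changes neither $\dim\mathcal K$ nor $\rho$, so we take the columns of $B$ as in Lemma 2.2. Let the first $m_0$ columns $B_0$ span the invariant subspace, with $\Phi B_0=B_0\Gamma$. Split $W$ conformally into $W_0$ and columns $w_{i,s}$ matching $\Phi^{s-1}u_i$. With $w_{i,0}=w_{i,l_i+1}=0$,
$$E(W)=(JW_0-W_0\Gamma^\top)B_0^\top+\sum_{i=1}^p\sum_{s=1}^{l_i+1}(Jw_{i,s}-w_{i,s-1})(\Phi^{s-1}u_i)^\top. \tag{8}$$
Let $\mathcal K_j$ consist of the $W\in\mathcal K$ whose columns after the $j$-th vanish.

*The invariant part.* If $W\in\mathcal K_{m_0}$, then (2) gives $JW_0-W_0\Gamma^\top=B_0\Omega$ with $\Omega$ skew-symmetric. By (4), $(B_0^\top G)J=\Gamma^\top(B_0^\top G)$, and $B_0^\top G$ has full row rank. Thus $\Gamma^\top$ is induced by $J$ on a quotient space, and $\eta_s':=\eta_s(\Gamma^\top,\lambda)\le\eta_s(J,\lambda)$. By Lemma 2.1, the solutions with $\Omega=0$ have dimension
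$$\sum\eta_s\eta'_s=c-\sum\eta_s(\eta_s-\eta'_s)\le c-(n-m_0).$$
Adding $\binom{m_0}2$ for $\Omega$ gives
$$\dim\mathcal K_{m_0}\le c-n+\binom{m_0+1}2. \tag{9}$$

*The chains.* Suppose that column $j$ is at position $s$ of chain $i$, and put $\kappa_j=\dim(\mathcal K_j/\mathcal K_{j-1})$. The chains are ordered by length, so $is\le j$.

Let $\mathcal Y$ be spanned by the first $j$ columns of $B$ and of $\Phi B$. Its dimension is $j+i$. Put $\mathcal Y_t=\mathcal Y+J\mathcal Y+\dots+J^t\mathcal Y$ and $\delta_t=\dim(\mathcal Y_t/\mathcal Y_{t-1})$, with $\mathcal Y_{-1}=0$. Since $J$ maps each of these quotients onto the next,
$$j+i=\delta_0\ge\delta_1\ge\cdots.$$

For $W\in\mathcal K_j$, (2) and (8) show that $w_{i,s}\in\mathcal Y$ and that $Jw_{i,t}-w_{i,t-1}\in\mathcal Y$ for $1\le t\le s$. Hence
$$J^sw_{i,s}=\sum_{t=1}^sJ^{t-1}(Jw_{i,t}-w_{i,t-1})\in\mathcal Y_{s-1}.$$
The map $J^s:\mathcal Y\to\mathcal Y_s/\mathcal Y_{s-1}$ is onto, so $\kappa_j\le j+i-\delta_s$.

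If $s<k$, regularity gives $kj\le\dim\mathcal Y_{k-1}\le s(j+i)+(k-s)\delta_s$. Therefore
$$\kappa_j\le\frac{ki}{k-s}\le\frac{kj}{s(k-s)}\le\frac{kj}{k-1}.$$
If $s\ge k$, then $\kappa_j\le j+j/k\le kj/(k-1)$ as well. Summing over $j>m_0$ and adding (9) proves (6).

*The bound by relations.* The matrix $[B,\Phi B]$ has rank $m+p$. Its kernel gives $m-p$ independent relations free of $x$. Together with their multiples by $x$, they show that $\rho\ge2(m-p)$.

When $s=1$, both $w_{i,1}$ and $Jw_{i,1}$ lie in $\mathcal R([B,\Phi B])$. Each such vector has the form $Bz_0+\Phi Bz_1$ for a relation $J(Bz_0+\Phi Bz_1)=Bz_2+\Phi Bz_3$. So $\kappa_j\le\rho$ for these $p$ columns. For the other chain columns, $\kappa_j\le2m$. With (9),
$$\dim\mathcal K\le c-n+p\rho+2m(m-p)\le c-n+2m\rho.$$
If $\rho=0$, then $p=m$ and all $\kappa_j$ vanish, so $\mathcal K=0$. ∎

From now on, nonzero polynomials are counted up to a constant factor.

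**Lemma 3.4.**

1. *The pairs $(f,\Phi)$ with $0\ne f\in\mathcal P$, $\Phi\in\mathbb R[J]$ and $\operatorname{rank}f(J,\Phi)\le r$ have dimension at most $r+3$. Those with $f=y-x$ have dimension at most $r$.*
2. *The admissible pairs with a pivot have dimension at most $nm+4m-1$.*
3. *The admissible pairs with at least two pivots, and with $\operatorname{rank}f(J,\Phi)\ge h$ for all nonzero $f\in\mathcal P$, have dimension at most $nm+8m-2-h$.*

*Proof.* Choose a vector $z$ annihilated by no nonzero element of $\mathbb R[J]$. Evaluation at $z$ embeds the ideal generated by $R\in\mathbb R[J]$ into $\mathcal R(R)$. Since $\mathbb R[J]$ has finitely many ideals, its elements of rank at most $r$ form a set of dimension at most $r$. This settles the case $f=y-x$.

In general, write $f=\alpha(x)y-\beta(x)$.

- If $\alpha(J)$ is nonsingular, then $f$ has three parameters, and $\Phi$ is determined by $f$ and $f(J,\Phi)$.
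- If $\alpha\ne0$ and $\alpha(J)$ is singular, then $f$ has two parameters, and $\Phi$ is determined up to one more.
- If $\alpha=0$, then $f$ has one parameter. Also $d\le r+1$, because $\beta(J)$ generates an ideal of dimension at least $d-1$.

This proves 1).

For 2), fix the first pivot $j$ and the rank $r$ of $f_j(J,\Phi)$ in a relation ending at $j$. Choose $(f_j,\Phi)$, and then the columns of $B$ in order. The vector $f_j(J,\Phi)b_j$ lies in a space of dimension at most $4m-4$ determined by the earlier choices. So $b_j$ has at most $n-r+4m-4$ parameters, and the total is at most $nm+4m-1$.

For 3), the polynomial and the column at a second pivot together have at most $3+(n-h+4m-4)$ parameters, in place of $n$. ∎

### C. The threshold

**Theorem 1.** *Let $\mathfrak L$ be any self-conjugate list of $n$ poles. Assume that*

*(a) $n\ge m(m+11)/2$, or*

*(b) $m\ge60$ and $n\ge m(m+1)/2-1$.*

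*Then for generic $(A,B)$, every local minimizer of $\Delta_F$ is nonderogatory.*

*Proof.* By Lemma 3.2, it suffices to cover the admissible pairs of each derogatory $J$ by finitely many thin sets. Pairs without a pivot have $\mathcal K=0$, so they form a thin set. By (6) and Lemma 3.4, the remaining pairs form a thin set whenever
$$n>\frac{k}{k-1}\binom{m+1}2+4m-1. \tag{10}$$
Under (a) we have $k-1\ge(m+1)/2$. The right side of (10) is then at most $\binom{m+1}2+5m-1<n$, which proves this part.

Assume (b). Then $n\ge30m$, and $c>\binom{m+1}2$ by (1). Since $\binom{m+1}2\le n+1\le(k+1)m$, (6) gives
$$\dim\mathcal K\le c+1+\frac{k+1}{k-1}\,m\le c+2m.$$
Thus every set of admissible pairs of dimension less than $nm-2m$ is thin. We distinguish five cases.

**Case i: there is exactly one pivot.** Here $\rho\le4$. By (7) and Lemma 3.4, the left side of (5) is at most $nm+c-n+12m-1$. The set is thin.

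**Case ii: there are at least two pivots, and $\operatorname{rank}f(J,\Phi)\ge10m$ for all nonzero $f\in\mathcal P$.** By Lemma 3.4, this set has dimension at most $nm-2m-2$, so it is thin.

For each remaining pair, some nonzero $f=\alpha(x)y-\beta(x)$ has $\operatorname{rank}f(J,\Phi)<10m$. We have $\alpha\ne0$, since otherwise this rank is at least $n-m$. Cancelling a common linear factor of $\alpha$ and $\beta$ raises the rank by at most $m$. We may therefore assume that $\alpha$ and $\beta$ are coprime and that
$$r:=\operatorname{rank}f(J,\Phi)<11m.$$
We treat each value of $r$ separately. Put $\mathcal V=\mathcal R(f(J,\Phi))$, which is $J$-invariant.

**Case iii: the columns of $B,JB,J^2B$ are dependent modulo $\mathcal V$.** There are an index $j$ and a nonzero polynomial $\pi$ of degree at most two such that
$$\pi(J)b_j\in\mathcal V+\operatorname{span}\{b_i,Jb_i,J^2b_i:\ i<j\}.$$
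Here $\pi$ has two parameters and $\dim\mathcal N(\pi(J))\le2m$. So $b_j$ has at most $r+5m-1$ parameters. The set is thin, because its dimension is at most
$$(r+3)+n(m-1)+(r+5m-1)\le nm-n+27m\le nm-3m.$$

In the last two cases these columns are independent modulo $\mathcal V$. Fix $\nu=\dim\mathcal N(f(J,\Phi)B)$. We shall see that $\mathcal K=0$ if $\nu=0$, so only $\nu\ge1$ needs counting.

The $r\times m$ matrices of rank $m-\nu$ have codimension $\nu(r-m+\nu)\ge r-m+\nu$. By Lemma 3.4, the set $\mathcal Z$ under consideration satisfies
$$\dim\mathcal Z\le nm+m-\nu+3, \tag{11}$$
and the term $3$ can be dropped when $f=y-x$.

**Case iv: $f$ depends on $x$.** Let $(f_j)$ be a relation, with $f_j=\alpha_jy-\beta_j$. The polynomials
$$\pi_j=\alpha f_j-\alpha_jf=\alpha_j\beta-\alpha\beta_j$$
depend only on $x$, have degree at most two, and satisfy $\sum_j\pi_j(J)b_j\in\mathcal V$. So they all vanish. Since $\alpha$ and $\beta$ are coprime and not both constant, each $f_j$ is a constant multiple of $f$. In particular, no nonzero relation is free of $x$, so $[B,\Phi B]$ has full column rank.

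For $W\in\mathcal K$, (2) now gives $[JW,-W]=[B,\Phi B]\Omega$ with $\Omega$ skew-symmetric. Put
$$T(x,y)=[I_m,\ yI_m]\,\Omega\,[I_m,\ xI_m]^\top.$$
The columns of $T$ are relations, and $T(y,x)^\top=-T(x,y)$. Thus $T=fS$ for a constant matrix $S$, which determines $W$ and satisfies
$$f(J,\Phi)BS=0,\qquad f(y,x)S^\top=-f(x,y)S.$$
If $S\ne0$, then either $f=y-x$ and $S$ is symmetric, or $f$ is symmetric and $S$ is skew-symmetric. The columns of $S$ lie in a fixed space of dimension $\nu$. Hence $\dim\mathcal K\le\binom{\nu+1}2$ when $f=y-x$, and $\dim\mathcal K\le\binom\nu2$ otherwise.

By (11), the left side of (5) exceeds $nm$ by at most
$$m-\nu+\binom{\nu+1}2\le\binom{m+1}2\qquad\text{or}\qquad m-\nu+3+\binom\nu2\le\binom m2+3,$$
respectively. Both bounds are less than $c$.

**Case v: $f=y-\gamma$.** Subtracting $\gamma I$ from both $J$ and $\Phi$ changes neither (4) nor $\mathcal K$, so we take $\gamma=0$. After a change of basis, $B=[B_0,B_1]$, where $B_0$ has $\nu$ columns, $\Phi B_0=0$, and $U=\Phi B_1$ has full column rank. As $\mathcal R(U)\subset\mathcal V$, the matrix $[B,U]$ also has full column rank.

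For $W=[W_0,W_1]\in\mathcal K$, (2) gives
$$JW=B\Omega_{11}-U\Omega_{12}^\top,\qquad -W_1=B\Omega_{12}+U\Omega_{22},$$
with $\Omega_{11}$ and $\Omega_{22}$ skew-symmetric. Applying $J$ to the second equation shows that the columns of $JB\Omega_{12}$ lie in $\mathcal R(B)+\mathcal V$. So $\Omega_{12}=0$. The columns of $JW_1$ then lie in $\mathcal R(B)\cap\mathcal V=0$. Since $\Omega_{11}$ is skew-symmetric, it follows that $JW_0=B_0\Omega_0$ for some $\Omega_0$.

Equation (4) says that $B_0^\top GJ=0$ and $B_1^\top GJ=U^\top G$. Therefore
$$B_0^\top GB_0\,\Omega_0=0,\qquad U^\top GU\,\Omega_{22}=-B_1^\top GJW_1=0.$$
Since $G$ is positive definite, $JW_0=0$ and $W_1=0$.

Let $g=\dim\mathcal N(J)\le m$. Then $\dim\mathcal K\le\nu g$, and $J^\top GB_0=0$ gives $\nu\le g$. Hence $\dim\mathcal K\le g^2\le c-n+m$. By (11), the left side of (5) is at most $nm+c-n+2m+2$, so this set is thin too. ∎

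If $m\ge2$ and the first pole is real and repeated, the method of [9] gives it geometric multiplicity at least two. Under the hypotheses of Theorem 1, its output is therefore generically not even a local minimizer of $\Delta_F$.

The extreme term in Case iv comes from $q(x)=x$. The next theorem shows that this term really occurs. Its proof assigns poles with a symmetric $m\times m$ parameter, as is done for symmetric transfer functions in [10].

**Theorem 2.** *Let $m+2\le n\le m(m+1)/2-2$. Let $\mathfrak L$ be real, with $\lambda_1=\lambda_2$ and no other coincidence. Then there is a nonempty open set of systems for which some global minimizer of $\Delta_F$ is diagonalizable, and hence derogatory.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal R(B)^\perp$. A matrix $A_c$ has the form $A+BF$ exactly when $PA_c=PA$. For real poles,
$$\Delta_F^2(A_c)=\|A_c\|_F^2-\operatorname{tr}A_c^2=\tfrac12\|A_c-A_c^\top\|_F^2\ge\tfrac12\|P(A-A^\top)P\|_F^2. \tag{12}$$
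Put
$$\hat A=PA+(I-P)A^\top P+(I-P)\operatorname{sym}(A)(I-P).$$
For symmetric $S$, the matrix $A_c=\hat A+BSB^\top$ satisfies $PA_c=PA$ and $A_c-A_c^\top=P(A-A^\top)P$. If it is similar to $\Lambda=\operatorname{diag}(\lambda_j)$, it attains the bound (12). We show that such an $S$ exists on an open set of systems.

The hypotheses force $m\ge4$. Let the rows of $B_*$ be $e_1^\top,\dots,e_m^\top$, followed by $(e_i+e_j)^\top$ for $n-m$ distinct pairs $i<j$. Start with $(1,3)$ and $(3,4)$, and avoid $(1,2)$ and $(2,4)$. This is possible because $2\le n-m\le\binom m2-2$. The pair $(\Lambda,B_*)$ is controllable.

In $\mathbb R^n$, set
$$u=e_1+e_3-e_{m+1},\qquad v=e_3+e_4-e_{m+2},\qquad K=uv^\top-vu^\top.$$
Then $KB_*=0$ and $Ke_2=0$. Let $H_{ij}=K_{ij}/(\lambda_i-\lambda_j)$ when $\lambda_i\ne\lambda_j$, and $H_{ij}=0$ otherwise. Thus $H$ is symmetric and $\Lambda H-H\Lambda=K$. For small $t$, the matrix $G=I+tH$ is positive definite and $\Lambda GB_*=G\Lambda B_*$.

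We claim that, for small $t\ne0$, the map $L_t(Z)=\operatorname{sym}(B_*^\top GZB_*)$ is injective on the matrices commuting with $\Lambda$. These have the basis
$$e_ie_i^\top\ (1\le i\le n),\qquad e_1e_2^\top+e_2e_1^\top,\qquad Z_0=e_1e_2^\top-e_2e_1^\top.$$
The map $L_0$ sends the first $n+1$ elements to independent matrices with zero $(2,4)$ entry. The matrix $L_t(Z_0)/t=\operatorname{sym}(B_*^\top He_1e_2^\top B_*)$ does not depend on $t$, and its $(2,4)$ entry is
$$\frac12\Big(\frac1{\lambda_1-\lambda_4}-\frac1{\lambda_1-\lambda_{m+2}}\Big)\ne0.$$
This proves the claim.

Fix such a $t$, and put $A_0=G^{1/2}\Lambda G^{-1/2}$ and $B_0=G^{1/2}B_*$. Then $A_0^\top B_0=A_0B_0$, so $\hat A=A_0$ at $(A_0,B_0)$. Consider the equation
$$\hat A+BSB^\top-e^YA_0e^{-Y}=0$$
in the unknowns $S=S^\top$ and $Y$. At $(A_0,B_0)$ it has the solution $(0,0)$.

A matrix annihilating the range of the derivative in $(S,Y)$, under the trace pairing, has the form $G^{1/2}ZG^{-1/2}$ with $Z\Lambda=\Lambda Z$ and $L_t(Z)=0$. It is therefore zero, and the derivative is onto. By the implicit function theorem, the equation is solvable for all $(A,B)$ near $(A_0,B_0)$. ∎

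Thus, for $m\ge60$ and $n\ge m+2$, the conclusion of Theorem 1 holds for every $\mathfrak L$ if and only if $n\ge m(m+1)/2-1$.

### D. Close poles and weighted measures

The condition number of a simple eigenvalue is the 2-norm of its spectral projector.

**Theorem 3.** *Suppose that every global minimizer of $\Delta_F$ for $(A,B,\mathfrak L)$ is nonderogatory, and let $\lambda_j$ have multiplicity $a$ in $\mathfrak L$. There are $C,\varepsilon_0>0$ with the following property. If $\mathfrak L'$ is a self-conjugate list of distinct poles with $\max_i|\lambda_i'-\lambda_i|\le\varepsilon\le\varepsilon_0$, then $\lambda_j'$ has condition number at least $C\varepsilon^{1-a}$ in every global minimizer $A_c'$ for $\mathfrak L'$.*

*Proof.* At a global minimizer $A_c$ for $\mathfrak L$, the map $F\mapsto(\operatorname{tr}(A+BF)^i)_{i=1}^n$ is a submersion. Indeed, a dependence among the differentials gives $\pi(A_c)B=0$ with $\deg\pi<n$. Controllability gives $\pi(A_c)=0$, and then $\pi=0$ because $A_c$ is nonderogatory.

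So, as $\varepsilon\to0$, the list $\mathfrak L'$ can be assigned by closed loops tending to $A_c$. The minimizers $A_c'$ therefore stay bounded, and all their limit points are global minimizers for $\mathfrak L$.

Put $\psi(z)=\prod_{i\ne j}(z-\lambda_i')$. No monic polynomial of degree $n-1$ annihilates a nonderogatory matrix. Hence $\|\psi(A_c')\|_2$ is bounded away from zero for small $\varepsilon$. But $\psi(A_c')$ is $\psi(\lambda_j')$ times the spectral projector of $\lambda_j'$, and $|\psi(\lambda_j')|=O(\varepsilon^{a-1})$. ∎

This growth can often be avoided by other feedbacks. Suppose that $\mathfrak L$ and $\mathfrak L'$ are real and that no multiplicity exceeds $m$. A generic system then admits a diagonalizable closed loop for $\mathfrak L$ [14]. Its eigenvectors can be continued in the spaces $\mathcal N(P(A-\lambda_i'I))$, which vary continuously. This assigns $\mathfrak L'$ with bounded condition numbers.

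Finally, we consider the weighted objective of [15].

**Theorem 4.** *Fix any $n$, $m$, $B$, $\mathfrak L$ and $0\le\omega<1$. For generic $A$, every local minimizer of $\omega\Delta_F^2+(1-\omega)\|F\|_F^2$ is nonderogatory.*

*Proof.* Lemma 3.1 gives $\omega A_c^\top B+(1-\omega)F^\top=\Phi B$ with $\Phi\in\mathbb R[A_c]$. So $F$ and $A=A_c-BF$ are determined by $(A_c,\Phi)$. For a derogatory similarity class, these pairs have dimension $n^2-c+d\le n^2-3$ by (1). ∎

## IV. An Example

The theorems do not measure how much departure from normality a larger geometric multiplicity costs. The following example shows that no constant factor bounds this cost, even for three states.

**Example 4.1.** Let $n=3$, $B=[e_2,e_3]$ and $\mathfrak L=\{0,0,0\}$. Let the first row of $A$ be $[1,\tau^2,0]$ with $\tau>0$.

A derogatory closed loop has rank one, so it equals $u\,[1,\tau^2,0]$ with $u_1=1$. Its trace is zero, so $u_2=-\tau^{-2}$. Every derogatory closed loop, including the one produced by [9], therefore has
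$$\Delta_F\ge\tau^{-2}+\tau^2.$$
On the other hand, the closed loop
$$A_c=\begin{bmatrix}1&\tau^2&0\\0&-1&\tau^{-1}\\-\tau^{-1}&-\tau&0\end{bmatrix}$$
is nilpotent with a single Jordan block, and $\Delta_F^2(A_c)=2\tau^{-2}+2+\tau^2+\tau^4$.

For $\tau=0.1$, the derogatory closed loops have $\Delta_F\ge100.01$, while this one has $\Delta_F\approx14.21$. The ratio tends to infinity as $\tau\to0$.

## V. Conclusion

For generic systems in the range of Theorem 1, the least departure from normality is attained only with a single Jordan block for each pole. A method that seeks larger geometric multiplicities must impose them separately, as [9] does, and must give up optimality in $\Delta_F$.

For $m\ge60$ the threshold is exactly $n=m(m+1)/2-1$. For smaller $m$, condition (10) slightly improves hypothesis (a): it covers $n\ge11$ for two inputs and $n\ge19$ for three. Whether $n\ge m(m+1)/2-1$ also suffices for $2\le m<60$ is not settled here.
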